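\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bka}{\boldsymbol{\kappa}}
\newcommand{\kmax}{\kappa_{\max}}

\title{A Short Proof of Consistency of the Penalized Maximum Likelihood
Estimator for Mixtures of von Mises-Fisher Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite mixtures of von Mises-Fisher distributions are a standard model for
clustered directional data. Their likelihood has no global maximum, and a
theorem of Ng (2020) states that penalizing the concentration parameters yields
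a strongly consistent estimator. We give a short, self-contained proof of this
theorem under the same conditions, for every dimension and every number of
components. Rounding the natural parameters to a lattice gives one likelihood
inequality that holds on the whole parameter space. There is then no need to
count observations in small balls, to divide the parameter space into regions,
or to invoke a consistency theorem for compact parameter spaces.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Observations that record only a direction are naturally treated as points on a
sphere, and the von Mises-Fisher (vMF) distribution is the basic model for them
\citep{Mardia2000}. When the observations form several clusters, as normalized
text documents often do, it is common to fit a finite mixture of vMF
distributions by likelihood methods \citep{Banerjee2005}.

The likelihood of such a mixture tends to infinity when one component collapses
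onto a data point. Normal mixtures have the same defect. There, consistency can
be restored by bounding the scale parameters from below \citep{Tanaka2006} or
by penalizing small variances \citep{Ciuperca2003, Chen2008}. Penalization was
studied on the circle by \citet{Chen2007}, and on spheres of arbitrary
dimension by \citet{Ng2020}, whose main theorem is the strong consistency of
the penalized maximum likelihood estimator (PMLE).

The proof in \citet{Ng2020} follows the plan of \citet{Chen2008}. It first
bounds the number of observations in a small ball, uniformly in the center and
the radius, using a covering of the sphere and Bernstein's inequality. For $p$
components, it then divides the parameter space into $p+1$ regions according to
how many concentration parameters are large, and excludes $p$ of them in turn.
A theorem of \citet{Redner1981} is applied to the remaining region. The details
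are given for $p=2$ and outlined for larger $p$. The simplest version of this
plan that we know is that of \citet{Chen2017} for normal mixtures, which also
rests on a counting lemma.

In this paper, we replace these steps by the computation of one expectation.
The log-density of a vMF distribution is a $2$-Lipschitz function of the
natural parameter $\kappa\bmu$, however large the concentration $\kappa$ is. A
lattice of mesh $1/n$ therefore approximates nearly degenerate mixtures just as
well as regular ones, and a weighted sum over the lattice controls all of them
at once.

The summation device is not new. Summing square roots of likelihood ratios over
a countable family with summable weights is the method of \citet{Barron1991}.
We use it in the form due to \citet{Li1999}, and our weights play the role of
the pseudo-penalty of \citet[Theorems II.1 and II.3]{Brinda2018}. The method
was extended to continuous parameters through countable covers by
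\citet{Barron2008}; see also \citet{Chatterjee2014}. Dominating a density by a
function of slightly larger mass is the usual bracketing idea, as in
\citet{Wong1995}. Our contribution is to observe that, in the natural
parameterization, these ideas dispose of the degeneracy of vMF mixtures. No
result from the works cited here is assumed in our proofs.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:likelihood}
states the likelihood inequality, and Section~\ref{sec:MLE} states the
consistency theorem. A brief discussion follows, and all proofs are in the
Appendix.

\section{Background}
\label{sec:background}

Let $d\ge2$, let $\|\cdot\|$ be the Euclidean norm, and let $\omega$ be the
surface measure on the unit sphere $\Sph\subset\mathbb{R}^d$. The vMF density
$f(\bx;\bmu,\kappa)$ with mean direction $\bmu\in\Sph$ and concentration
$\kappa\ge0$ is proportional to $e^{\kappa\bmu^T\bx}$. Thus
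$f(\cdot\,;\bmu,\kappa)=\phi_{\kappa\bmu}$, where
\begin{equation}
\label{eq:vmf}
 \phi_{\bet}(\bx):=\Big(\int e^{\bet^T(\by-\bx)}\,d\omega(\by)\Big)^{-1},
 \qquad \bet\in\mathbb{R}^d .
\end{equation}
Since $\|\by-\bx\|\le2$ on the sphere, we have
\begin{equation}
\label{eq:lip}
 \phi_{\bet}\le e^{2\|\bet-\bet'\|}\,\phi_{\bet'}
 \qquad\text{for all }\bet,\bet'\in\mathbb{R}^d .
\end{equation}

Fix $p\ge1$. Let $\Gamma$ be the set of all
$\gamma=(\pi_k,\bmu_k,\kappa_k)_{k=1}^p$ with $\pi_k\ge0$, $\sum_k\pi_k=1$,
$\bmu_k\in\Sph$ and $\kappa_k\ge0$, equipped with the metric
\[
 \rho(\gamma,\gamma'):=\sum_{k=1}^p\big\{|\pi_k-\pi_k'|
 +\arccos(\bmu_k^T\bmu_k')+|\kappa_k-\kappa_k'|\big\}.
\]
For $\gamma\in\Gamma$ we write
\[
 g_\gamma:=\sum_{k=1}^p\pi_kf(\cdot\,;\bmu_k,\kappa_k),\qquad
 \bka:=(\kappa_1,\dots,\kappa_p),\qquad \kmax:=\max_k\kappa_k .
\]
Let $[\gamma]:=\{\gamma'\in\Gamma:g_{\gamma'}=g_\gamma\}$. The densities are
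continuous, so equality almost everywhere is the same as equality everywhere.
The set of these classes, with the quotient topology, is denoted by
$\tilde\Gamma$.

The observations $X_1,X_2,\dots$ are independent with density
$f_0:=g_{\gamma_0}$, where $\gamma_0\in\Gamma$ has concentration vector
$\bka_0$. The \emph{number of components} of $f_0$ is the least number of vMF
densities of which it is a mixture. The log-likelihood and the squared
Hellinger distance to $f_0$ are
\[
 l_n(\gamma):=\sum_{i=1}^n\log g_\gamma(X_i),\qquad
 H^2(\gamma):=\int\big(\sqrt{g_\gamma}-\sqrt{f_0}\big)^2\,d\omega .
\]

\section{Likelihood Degeneracy}
\label{sec:likelihood}

For $p\ge2$ the function $l_n$ is unbounded above. Our first result shows that
the gain from degeneracy is at most logarithmic in $\kmax$, with a coefficient
that does not depend on the sample size.

\begin{theorem}
\label{thm:bound}
Let $C:=2p(d+1)+6$. There is an almost surely finite random variable $W$ such
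that, simultaneously for all $n\ge1$ and all $\gamma\in\Gamma$,
\begin{equation}
\label{eq:bound}
 l_n(\gamma)-l_n(\gamma_0)\le-\frac n2H^2(\gamma)+C\log(1+\kmax)+C\log n+W .
\end{equation}
\end{theorem}

The proof, given in Appendix~\ref{app:bound}, is the only probabilistic
argument in the paper.

\section{Penalized Maximum Likelihood Estimation}
\label{sec:MLE}

\subsection{Preliminary}

Theorem~\ref{thm:bound} will give convergence of the fitted densities. The
following deterministic lemma turns this into convergence of the parameters.
Its proof uses the classical idea of letting components escape to infinity
\citep{Kiefer1956}, and it needs no identifiability theorem.

\begin{lemma}
\label{lem:param}
Let $\gamma_n\in\Gamma$ satisfy $H^2(\gamma_n)\to0$. Then
$\rho(\gamma_n,[\gamma_0])\to0$. If $f_0$ has $p$ components, then also
$[\gamma_n]\to[\gamma_0]$ in $\tilde\Gamma$.
\end{lemma}

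\subsection{Penalized Maximum Likelihood Estimator}

A PMLE is a maximizer over $\Gamma$ of
\[
 pl_n(\gamma):=l_n(\gamma)+p_n(\bka).
\]
The penalty $p_n$ is subject to the three conditions of \citet{Ng2020}:
\begin{enumerate}
\item[C1] $p_n(\bka)=\sum_{k=1}^p\tilde p_n(\kappa_k)$.
\item[C2] $\sup_{\kappa>0}\max\{0,\tilde p_n(\kappa)\}=o(n)$, and
 $\tilde p_n(\kappa)=o(n)$ at every fixed $\kappa\ge0$.
\item[C3] For all large $n$, we have
 $\tilde p_n(\kappa)\le-3(\log n)^2\log\kappa$ whenever
 \[
  \log\kappa\ge t_n:=\big(MA_2\,n/\log n\big)^{1/(2d-2)} .
 \]
\end{enumerate}
Here $M:=\max f_0$, and $A_2>0$ is a constant depending only on $d$, whose
value does not matter for us. We have solved the inequality that defines the
range in C3 for $\log\kappa$. Of the threshold we use only that
$t_n\to\infty$ and $t_n=o(n)$.

\begin{theorem}
\label{thm:main}
Assume C1--C3. Let $\hat\gamma_n$ be a maximizer of $pl_n$ or, more generally,
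any point of $\Gamma$ with $pl_n(\hat\gamma_n)\ge pl_n(\gamma_0)$.
\begin{enumerate}
\item[(a)] If $f_0$ has $p$ components, then $[\hat\gamma_n]\to[\gamma_0]$ in
 $\tilde\Gamma$ almost surely.
\item[(b)] For every $\gamma_0\in\Gamma$, almost surely
 $H^2(\hat\gamma_n)\to0$ and $\rho(\hat\gamma_n,[\gamma_0])\to0$.
\end{enumerate}
\end{theorem}

Part (a) is Theorem~2 of \citet{Ng2020}, where the number of components is
assumed throughout to be known. If $\tilde p_n$ is upper semicontinuous, a
maximizer almost surely exists for all large $n$, because \eqref{eq:bound} and
C1--C3 then force $pl_n(\gamma)\to-\infty$ as $\kmax\to\infty$.

\subsection{Overfitted Mixtures}

Part (b) also applies when $p$ is only an upper bound on the number of
components. In that case $[\gamma_0]$ is not compact, and approaching it in
distance is weaker than converging in $\tilde\Gamma$. The next result, which is
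not used in the proof of Theorem~\ref{thm:main}, shows that the stronger
conclusion is then false. Part (a) therefore covers every $\gamma_0$ for which
C1--C3 imply consistency in $\tilde\Gamma$.

\begin{proposition}
\label{prop:over}
Suppose that $f_0$ has fewer than $p$ components. The penalty given by
$\tilde p_n(\kappa)=-\kappa/K_n$, with $K_n:=\exp\{(\log n)^2\}$, satisfies
C1--C3. Almost surely, $pl_n$ has a maximizer for every $n$, and no sequence of
maximizers converges to $[\gamma_0]$ in $\tilde\Gamma$.
\end{proposition}

\section{Discussion}

We have derived the strong consistency of the PMLE from a single inequality for
the unpenalized likelihood. An additive penalty enters the argument only
through its value at $\bka_0$ and through
\begin{equation}
\label{eq:bn}
 b_n:=\sup_{\kappa\ge0}\big\{\tilde p_n(\kappa)+C\log(1+\kappa)\big\}.
\end{equation}
Conditions C2 and C3 can thus be replaced by the weaker requirements
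$p_n(\bka_0)=o(n)$ and $b_n\le o(n)$. The argument also gives rates. For the
penalty $\tilde p_n(\kappa)=-\zeta\kappa/n$, $\zeta>0$, proposed by
\citet{Ng2020}, the inequality $1+\kappa\le n(1+\kappa/n)$ gives
$b_n\le C\log n+O(1)$. By \eqref{eq:final} below,
$H^2(\hat\gamma_n)=O(n^{-1}\log n)$ almost surely. The boundedness of the
sample space is used in \eqref{eq:lip}, so the proof does not apply verbatim to
normal mixtures.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:bound}}
\label{app:bound}

\begin{proof}
Put $D:=p(d+1)$. Let $V\subset\mathbb{Z}^D\setminus\{0\}$ consist of the
vectors $v=(a_k,\bz_k)_{k=1}^p$ in which $\bz_k\in\mathbb{Z}^d$ and the $a_k$
are nonnegative integers, not all zero. For $n\ge1$ and $v\in V$, define
\[
 h_{n,v}:=e^{2\sqrt d/n}\sum_{k=1}^p\frac{a_k}{n}\,\phi_{\bz_k/n}.
\]
For a positive continuous function $h$ on $\Sph$, let
\[
 R_n(h):=\prod_{i=1}^n\sqrt{\frac{h(X_i)}{f_0(X_i)}},\qquad
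 \alpha(h):=\int\sqrt{hf_0}\,d\omega ,
\]
so that $\mathbb{E}R_n(h)=\alpha(h)^n$ by independence. The positive random
variable
\[
 Z:=\sum_{n\ge1}\sum_{v\in V}\frac1{n^2\|v\|_\infty^{D+1}}\,
 \frac{R_n(h_{n,v})}{\alpha(h_{n,v})^n}
\]
has expectation $\sum_nn^{-2}\sum_{v}\|v\|_\infty^{-D-1}$. This is finite,
since $O(j^{D-1})$ points of $\mathbb{Z}^D$ have $\|v\|_\infty=j$. Hence
$Z<\infty$ almost surely.

Now take any $n\ge1$ and $\gamma\in\Gamma$. Round every coordinate of
$(n\pi_k,\,n\kappa_k\bmu_k)_{k=1}^p$ up to an integer. This gives $v\in V$ with
\[
 \pi_k\le\frac{a_k}n\le\pi_k+\frac1n,\qquad
 \Big\|\kappa_k\bmu_k-\frac{\bz_k}n\Big\|\le\frac{\sqrt d}n,\qquad
 \|v\|_\infty\le n(1+\kmax).
\]
Write $h:=h_{n,v}$. The first two bounds and \eqref{eq:lip} give
\[
 g_\gamma\le h,\qquad
 \int h\,d\omega\le e^{2\sqrt d/n}\Big(1+\frac pn\Big)\le1+\frac Bn ,
\]
where $B$ depends only on $d$ and $p$. Since $g_\gamma\le h$, we have
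$(\sqrt h-\sqrt{g_\gamma})^2\le h-g_\gamma$, and so
\[
 \big(\sqrt{g_\gamma}-\sqrt{f_0}\big)^2
 \le2\big(\sqrt h-\sqrt{f_0}\big)^2+2(h-g_\gamma).
\]
Integration yields $H^2(\gamma)\le4\int h\,d\omega-4\alpha(h)$. Therefore
\[
 \alpha(h)\le1+\frac Bn-\frac{H^2(\gamma)}4
 \le\exp\Big(\frac Bn-\frac{H^2(\gamma)}4\Big).
\]
Each term of the series defining $Z$ is at most $Z$, so
\[
 R_n(g_\gamma)\le R_n(h)\le Z\,n^2\|v\|_\infty^{D+1}\alpha(h)^n
 \le Z\,n^{D+3}(1+\kmax)^{D+1}\,e^{B-nH^2(\gamma)/4}.
\]
As $2\log R_n(g_\gamma)=l_n(\gamma)-l_n(\gamma_0)$ and $C=2D+6$, this proves
\eqref{eq:bound} with $W:=2B+2\log Z$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:param}}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along
which the conclusions hold. Write
$\gamma_n=(\pi_{nk},\bmu_{nk},\kappa_{nk})_{k=1}^p$. Since
$\sqrt{g_{\gamma_n}}\to\sqrt{f_0}$ in $L^2(\omega)$, we may thus assume that
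$g_{\gamma_n}\to f_0$ almost everywhere. By compactness we may also assume that
\[
 \pi_{nk}\to\pi_k,\qquad \bmu_{nk}\to\bmu_k,\qquad
 \kappa_{nk}\to\kappa_k\in[0,\infty],\qquad k=1,\dots,p.
\]
Let $J:=\{k:\kappa_k<\infty\}$. If $k\notin J$ and $\bx\ne\bmu_k$, then
$\exp\{\kappa_{nk}\bmu_{nk}^T(\by-\bx)\}\to\infty$ for every $\by$ in the
nonempty open cap $\{\by:\bmu_k^T\by>\bmu_k^T\bx\}$. By \eqref{eq:vmf} and
Fatou's lemma, $f(\bx;\bmu_{nk},\kappa_{nk})\to0$. The components with $k\in J$
converge pointwise by \eqref{eq:lip}. Hence
\begin{equation}
\label{eq:limit}
 f_0=\sum_{k\in J}\pi_kf(\cdot\,;\bmu_k,\kappa_k)
 \qquad\text{almost everywhere.}
\end{equation}
Integrating gives $\sum_{k\in J}\pi_k=1$, so $\pi_k=0$ for $k\notin J$.

Let $\gamma_n'\in\Gamma$ have $k$th entry $(\pi_k,\bmu_k,\kappa_k)$ for
$k\in J$, and $(0,\bmu_{nk},\kappa_{nk})$ for $k\notin J$. Then
$\gamma_n'\in[\gamma_0]$ and $\rho(\gamma_n,\gamma_n')\to0$, which is the first
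claim. If $f_0$ has $p$ components, then \eqref{eq:limit} forces
$J=\{1,\dots,p\}$. In that case $\gamma_n$ converges in $\Gamma$ to a point of
$[\gamma_0]$, and the second claim follows from the continuity of the quotient
map.
\end{proof}

\subsection{Proof of Strong Consistency of the PMLE}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound $b_n$, the supremum in \eqref{eq:bn} of
$\tilde p_n(\kappa)+C\log(1+\kappa)$. For $\kappa\le e^{t_n}$, C2 bounds this
expression uniformly by $o(n)+C\log(1+e^{t_n})=o(n)$. For $\kappa>e^{t_n}$ and
large $n$, C3 bounds it by $\{2C-3(\log n)^2\}\log\kappa\le0$. Hence
$b_n\le o(n)$.

By C1, $p_n(\bka)+C\log(1+\kmax)\le p\,b_n$ for every $\gamma\in\Gamma$.
Adding the penalties to \eqref{eq:bound} therefore gives
\begin{equation}
\label{eq:final}
 0\le pl_n(\hat\gamma_n)-pl_n(\gamma_0)
 \le-\frac n2H^2(\hat\gamma_n)+p\,b_n-p_n(\bka_0)+C\log n+W .
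\end{equation}
By C2, $p_n(\bka_0)=o(n)$. Dividing by $n$, we see that
$H^2(\hat\gamma_n)\to0$ on the almost sure event $\{W<\infty\}$.
Lemma~\ref{lem:param} now gives (a) and (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:over}}

\begin{proof}
Conditions C1 and C2 are clear. If $\log\kappa\ge t_n$ and $n$ is large, then
$\kappa/\log\kappa\ge\sqrt\kappa\ge e^{t_n/2}\ge3(\log n)^2K_n$, which gives
C3. We work on the event $\{W<\infty\}$. The function $pl_n$ is continuous, and
by \eqref{eq:bound} it tends to $-\infty$ as $\kmax\to\infty$, so it has a
maximizer. Let $\hat\gamma_n$ be any maximizer.

Using polar coordinates in \eqref{eq:vmf} and the bound $1-\cos t\ge t^2/5$ on
$[0,\pi]$, we get, with a constant $s_d$ depending only on $d$,
\[
 \frac1{f(\bx;\bx,\kappa)}
 =s_d\int_0^\pi e^{-\kappa(1-\cos t)}\sin^{d-2}t\,dt
 \le s_d\int_0^\infty e^{-\kappa t^2/5}\,dt=O(\kappa^{-1/2}).
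\]
Fix a representation of $f_0$ with $p-1$ terms. It yields parameters
$\gamma_n^*\in\Gamma$ with density
$(1-1/n)f_0+(1/n)f(\cdot\,;X_1,K_n)$, whose penalties are bounded in $n$. The
penalty is nonpositive, so
$l_n(\hat\gamma_n)\ge pl_n(\hat\gamma_n)\ge pl_n(\gamma_n^*)$. Thus, for
$n\ge2$,
\begin{align*}
 l_n(\hat\gamma_n)-l_n(\gamma_0)
 &\ge\log\frac{f(X_1;X_1,K_n)}{nM}+(n-1)\log\Big(1-\frac1n\Big)-O(1)\\
 &\ge\tfrac12(\log n)^2-O(\log n).
\end{align*}
On the other hand, \eqref{eq:bound} gives
$l_n(\gamma)-l_n(\gamma_0)\le O(\log n)$ uniformly on $\{\kmax\le n\}$. Since
$l_n$ is constant on classes, there is $n_0$ such that, for $n\ge n_0$, the
class $[\hat\gamma_n]$ differs from $[\gamma_0]$ and lies in $\{\kmax>n\}$.

Each class is closed in $\Gamma$, because $g_\gamma(\bx)$ is continuous in
$\gamma$. The classes $[\hat\gamma_n]$, $n\ge n_0$, form a locally finite
family, so their union is closed as well. Its complement is an open union of
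classes that contains $[\gamma_0]$. The image of this complement in
$\tilde\Gamma$ is an open neighborhood of $[\gamma_0]$ containing no
$[\hat\gamma_n]$ with $n\ge n_0$.
\end{proof}

\end{document}
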